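# Perturbed Learning Automata in Large Games: Lock-In and Convergence at Rates Independent of the Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies perturbed learning automata with step-size $\epsilon$ and tremble probability $\lambda$ in games with arbitrarily many players and noisy utilities. The existing stochastic-stability theory fixes the game and lets $\lambda\to0$, so that trembles occur one at a time. We remove this restriction. In every positive-utility game with at most $m$ actions per player, the expected fraction of players not locked on a pure action, averaged over $T$ rounds, is $O(\epsilon^{-2}(\lambda+m\log(mT)/T))$. The constant depends only on a lower bound for the mean utilities, and both terms are sharp up to logarithmic factors. When each player has bounded total influence, we deduce that the automata follow an asynchronous better-reply process with explicit rates. Consequently, with parameters and horizon independent of the number of players, most players play approximate best replies most of the time in potential games, two-action network coordination games, and a class of monotone population games.

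## I. Introduction

Learning automata ask very little of an agent. It keeps one probability vector, samples an action, and moves the vector toward that action in proportion to the utility it measures. This suits applications such as routing and resource allocation, where agents are numerous and measurements are noisy. Three questions then arise: a) *Do the agents settle on definite actions, however many agents there are?* b) *Must the parameters and the learning time scale with their number?* c) *Are the actions they settle on close to equilibrium?*

Chasparis [1] singled out the lack of guarantees in large games as the main weakness of reinforcement-based learning. For *perturbed learning automata*, which tremble with probability $\lambda$, he showed that the invariant measure of any fixed positive-utility game concentrates on pure strategy profiles as $\lambda\to0$. The argument lets one agent tremble and waits for the whole system to come to rest. With $n$ agents, this needs at least $n\lambda\ll1$. In a large system with fixed $\lambda$, many agents tremble in every round, and the system is never at rest.

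The present paper treats that regime. Its main result is that no positive-utility game, of any size, can keep more than a fraction $O(\lambda/\epsilon^2)$ of the agents mixing in the long run. The proof compares the process with its time reversal. This gives one inequality for all agents jointly, in which their interaction cancels.

Section II describes the dynamics, earlier work and the contributions. Section III states the main theorem, and Section IV proves it. Section V derives the better-reply process, and Section VI applies it to Nash equilibria. Section VII concludes.

**Notation:**

- $\Delta(m)$ is the set of probability vectors on $m$ points, $e_k$ is its $k$th vertex, and $\mathbb I\{\cdot\}$ is an indicator.
- $D(x\|y)=\sum_kx_k\log(x_k/y_k)$. For every real vector $a$, it satisfies the Gibbs inequality
$$\sum_kx_ka_k\le D(x\|y)+\log\sum_ky_ke^{a_k}.\tag{1}$$
- A kernel $K$ acts on functions by $K\psi$ and on measures by $\nu K$. Inequalities between measures hold on every measurable set.
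- $C$ is a constant that depends only on the number $\underline u$ below. It may change from line to line.

## II. Perturbed Learning Automata

### A. Terminology

Agent $i\in\{1,\dots,n\}$ has an action set $\mathcal A_i$ of size $m_i$, with $2\le m_i\le m$. Let $\mathcal A=\prod_i\mathcal A_i$. At profile $\alpha\in\mathcal A$, agent $i$ measures a reward $U_i(\alpha,\xi)\in[0,1]$, where the noise $\xi$ is drawn afresh in each round. The rewards of different agents may be arbitrarily correlated. The utility of agent $i$ is $u_i(\alpha)=\mathbb E\,U_i(\alpha,\xi)$. We assume the following throughout.

**Property 2.1 (Positive mean utility).** There is $\underline u>0$ with $u_i(\alpha)\ge\underline u$ for all $i$ and $\alpha$.

After scaling, this covers the games of [1]. It also covers the classical reward-inaction model with rewards in $\{0,1\}$.

### B. The dynamics

Fix $0<\epsilon\le1/4$ and $0\le\lambda<1$. Agent $i$ starts from any strategy $x_i(0)\in\Delta(m_i)$.

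> **Table I. Round $t\ge1$, for each agent $i$.**
>
> 1. **Action update.** With probability $\lambda$ the agent *trembles* and draws $\alpha_i(t)$ uniformly. Otherwise it draws $\alpha_i(t)$ from $x_i(t-1)$. Agents randomize independently.
> 2. **Evaluation.** It measures $U_i(t)=U_i(\alpha(t),\xi(t))$.
> 3. **Strategy update.** It sets $x_i(t)=x_i(t-1)+\epsilon U_i(t)\,[e_{\alpha_i(t)}-x_i(t-1)]$.

### C. Related work

*Replicator approximations.* For small steps, the unperturbed rule follows the replicator equation over bounded intervals of rescaled time [2], [3]. Lahkar and Seymour [4] give the corresponding description of a continuum of agents. These limits concern horizons of order $1/\epsilon$. The effect studied here appears at horizon $1/\epsilon^2$.

*Stochastic stability.* The trembles were introduced in [5]. Reference [1] reduces the dynamics to a chain on pure profiles, as Fudenberg and Imhof [6] do for imitation. The recent paper [7] adds aspiration levels and treats weakly acyclic games with small noise. All of these reductions are asymptotic in a fixed game.

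*Noise and pure strategies.* The multi-population replicator flow preserves a volume [8], and an incompressible drift cannot greatly delay the exit of a diffusion from a domain [9]. These two facts motivate our argument. For regularized learning with Brownian noise, Cauvin, Legacci and Mertikopoulos [10] show that every player comes near a pure strategy, with a hitting-time bound exponential in the inverse noise variance. For other discounted reinforcement processes, Pemantle and Skyrms [11] show that absorption does take time $e^{c/\epsilon}$.

*Large games.* Kash, Friedman and Halpern [12] obtain guarantees in large anonymous games for a different rule, which learns in stages. The noise-tolerant scheme of [13] uses common exploration phases.

### D. Contributions

This literature leaves two gaps.

- (O1) The reductions to pure profiles give no value of $\lambda$, and no horizon, that works for all $n$.
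- (O2) The replicator approximations do not cover the time scale on which rare trembles act.

We address them as follows.

- (C1) We prove a finite-time lock-in bound for every game with Property 2.1, uniformly in $n$ (Theorem 3.1). Its condition $\lambda\ll\epsilon^2$ is optimal up to a factor $\log^2(1/\epsilon)$ (Proposition 3.2).
- (C2) For games of bounded influence, we reduce the dynamics to an explicit better-reply process, uniformly in $n$ (Theorem 5.1).
- (C3) We derive equilibrium guarantees independent of $n$, including for games without a potential (Theorem 6.1).

To our knowledge, these are the first long-run guarantees for the dynamics of Table I that are uniform in the number of players.

## III. Lock-In

### A. Terminology and notation

Let $\mathcal F_t$ denote the history up to round $t$, including any auxiliary variables introduced below. Define the *defect* of agent $i$ by
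$$\phi_i(t)=\min\Big\{1,\ \frac{1-x_{i\alpha_i(t)}(t)}{\underline u\,\epsilon}\Big\}.$$
It is a function of the state $(\alpha,x)$. All defects vanish exactly at the pure strategy states of [1].

The *tremble schedule* lists who trembles, when, and to which action. It is independent of the rest of the randomness.

**Proposition 3.1 (Meaning of the defect).** *Condition on $\mathcal F_t$ and on the tremble schedule.*

*(a) Start a second automaton at time $t$ from $e_{\alpha_i(t)}$. Give it the trembles of agent $i$, and couple its other draws maximally with those of $i$. Call a round discrepant if their actions or rewards differ. With probability at least $1-\phi_i(t)$, either no round is discrepant or their actions agree in the first discrepant round.*

*(b) With probability at least $1-\phi_i(t)$, agent $i$ repeats $\alpha_i(t)$ until its next tremble.*

**Proof.** Let $d_s$ be the total variation distance between the two strategies at time $s$ if no discrepancy has occurred, and let $d_s=0$ otherwise. Then $d_{s+1}\le(1-\epsilon U_i(s+1))d_s$, so $\mathbb Ed_{s+1}\le(1-\underline u\epsilon)\mathbb Ed_s$. The exceptional event in (a) has probability at most $\sum_{s\ge t}\mathbb Ed_s\le d_t/(\underline u\epsilon)$. For (b), give the second automaton the rewards of agent $i$. ∎

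### B. The lock-in theorem

**Theorem 3.1 (Lock-in).** *For every game with Property 2.1, all initial strategies and every $T\ge1$,*
$$\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E\,\phi_i(t)\ \le\ \frac C{\epsilon^2}\Big(\lambda+\frac{m\log(mT)}T\Big).\tag{2}$$
*In particular, every invariant probability measure $\mu$ of the chain $(\alpha(t),x(t))$ satisfies*
$$\frac1n\sum_i\int\phi_i\,d\mu\le C\lambda/\epsilon^2.$$

The proof is in Section IV. It gives (2) equally when the reward functions vary with $t$ in a prescribed way.

### C. Discussion

The stationary bound involves neither $n$ nor $m$. For $\lambda=0$, Proposition 3.1(b) shows that the expected fraction of agents who ever change action after round $T$ is at most $Cm\log(mT)/(\epsilon^2T)$.

The horizon $\epsilon^{-2}$ cannot be shortened. If all rewards equal $1$ and $\lambda=0$, then
$$\mathbb E[1-|x_i(t)|^2]=(1-\epsilon^2)^t(1-|x_i(0)|^2),$$
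while $\phi_i\ge(1-|x_i|^2)/2$. The range of $\lambda$ is also essentially optimal.

**Proposition 3.2 (Sharpness).** *There is an absolute constant $C_0$ with the following property. For small $\epsilon$ and $\lambda=C_0\epsilon^2\log^2(1/\epsilon)$, there is a noiseless $2\times2$ game, depending on $\epsilon$ and with utilities in $[1/2,1]$, in which every invariant probability measure satisfies*
$$\mu\{\text{both entries of }x_1\text{ exceed }1/4\}\ge1-6\epsilon.$$

**Proof.** See Appendix A. ∎

## IV. Technical Derivation

We attach a likelihood ratio to each agent. The product of these ratios has bounded expectation (Proposition 4.3), yet the logarithm of each grows while its agent is mixing (Proposition 4.4). Comparing forward and reversed path laws in this way is a familiar device in nonequilibrium statistical mechanics [14].

Fix $T$ and a deterministic $x(0)$, and put $\ell=\lambda+1/T$. We may assume $\ell\le\epsilon$, since otherwise (2) is trivial. When discussing one agent, we drop the index $i$ and write $m$ for $m_i$.

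### A. Shadow strategies

The agent's *signal* in a round is $\sigma=(k,b)$, where $k$ is its action, and $b=1$ if it trembled and $b=0$ otherwise. Its step is $\theta=\epsilon U(t)\in[0,\epsilon]$.

We give the agent a *shadow strategy* $y(t)$, which has no effect on play. Initially $y(0)=(1-\epsilon)x(0)+\epsilon v$, with $v$ uniform on $\Delta(m)$. Given $(\sigma,\theta)$, the shadow moves to
$$y'=y+\vartheta(e_k-y).$$
Here $\vartheta=\theta$, except when $b=1$ and $y_k<\epsilon/4$. In that case, called a *reset*, we draw $y'_k$ uniformly from $[\epsilon/2,\epsilon]$. This determines $\vartheta=(y'_k-y_k)/(1-y_k)\in[\epsilon/4,\epsilon]$. All auxiliary draws are independent. Let $K_{\sigma,\theta}$ be the resulting kernel.

**Proposition 4.1 (Tracking).** *With $D_t=D(x(t)\|y(t))$, we have $\sum_{t<T}\mathbb ED_t\le C\ell T$.*

**Proof.** The log-sum inequality gives
$$D_{t+1}\le(1-\theta)D_t+(1-\theta)\log\frac{1-\theta}{1-\vartheta}+\theta\log\frac\theta\vartheta.$$
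The last two terms vanish unless there is a reset. At a reset their sum is at most $\frac43\epsilon+\epsilon\log4\le3\epsilon$. Hence $\mathbb ED_{t+1}\le(1-\underline u\epsilon)\mathbb ED_t+3\epsilon\lambda$. Since $D_0\le-\log(1-\epsilon)\le2\epsilon$, the sum is at most $(2+3\lambda T)/\underline u$. ∎

### B. A nearly invariant measure

Let $\nu$ be the Dirichlet distribution on $\Delta(m)$ with all parameters equal to $\gamma=\ell/(m\epsilon)$. Note that $m\gamma\le1$. The key feature of the next bounds is that their right-hand sides do not involve $\theta$.

**Proposition 4.2 (Transport).** *For every $k$, every $\theta\in[0,\epsilon]$ and every measurable $\psi\ge0$,*
$$\int y_k\,K_{(k,0),\theta}\psi\,d\nu\le e^{2\ell}\int y_k\,\psi\,d\nu,\tag{3}$$
$$\frac\lambda m\int K_{(k,1),\theta}\psi\,d\nu\le e^{2\ell}\int\Big(\frac{5\lambda}m+2y_k\mathbb I\{y_k\le\epsilon\}\Big)\psi\,d\nu.\tag{4}$$

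**Proof.** Under $\nu$, the coordinate $z=y_k$ is independent of the ratios $(y_l/(1-z))_{l\ne k}$. Its density is proportional to
$$\beta(z)=z^{\gamma-1}(1-z)^{\gamma'-1},\qquad\gamma'=(m-1)\gamma\le1.$$
Both kernels preserve the ratios, so the problem is one-dimensional.

For $z'=\theta+(1-\theta)z$, we have $1-z'=(1-\theta)(1-z)$. Therefore
$$z\beta(z)\,dz=(z/z')^\gamma(1-\theta)^{-\gamma'}\,z'\beta(z')\,dz'.$$
Since $z\le z'$ and $(1-\theta)^{-\gamma'}\le e^{2\ell}$, this proves (3).

For (4), first consider $z\ge\epsilon/4$. Then $z'\le z+\epsilon\le5z$, so $\psi(y')\le5z\,\psi(y')/z'$. Applying (3) to $\psi(y)/y_k$ gives the first term.

For the resets, note that every $z'\in[\epsilon/2,\epsilon]$ satisfies
$$\int_0^{\epsilon/4}\beta(z)\,dz\le\gamma^{-1}z'^{\,\gamma}(1-z')^{\gamma'-1}=\gamma^{-1}z'\beta(z').$$
Multiply by $\lambda/m$ and by the reset density $2/\epsilon$. Since $2\lambda/(m\epsilon\gamma)\le2$, this gives the second term. ∎

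### C. The collective inequality

Put $\kappa=\underline u/8$ and $\omega=\underline u^2/768$. For $z\in[0,1]$, define
$$f(z)=\frac{\epsilon(1-z)}{z+\epsilon},\qquad g(z)=1-\kappa f(z),\qquad h(z)=\frac{\epsilon^2(1-z)}{(z+\epsilon)^2}.$$
Define also the normalizer
$$\Lambda(y)=5\omega\lambda+\sum_ky_k\big[g(y_k)+2\omega\mathbb I\{y_k\le\epsilon\}\big]\in[1/2,2].$$
The agent's likelihood ratio in round $t$ is
$$R(t)=\frac{e^{-2\ell}}{\Lambda(y(t))}\times\begin{cases}\dfrac{y_k(t-1)\,g(y_k(t))}{(1-\lambda)\,x_k(t-1)}&\text{if }\sigma(t)=(k,0),\\[2mm]\omega&\text{if }\sigma(t)=(k,1).\end{cases}$$

**Proposition 4.3 (Collective inequality).** *In every game,*
$$\mathbb E\prod_{i=1}^n\prod_{t=1}^TR_i(t)\le(m^2T)^{mn}.$$

**Proof.** For one agent, write $g_k(y)=g(y_k)$ and define the kernels
$$A_{(k,0),\theta}\psi=e^{-2\ell}y_k\,K_{(k,0),\theta}(g_k\psi/\Lambda),\qquad A_{(k,1),\theta}\psi=e^{-2\ell}\frac{\omega\lambda}m\,K_{(k,1),\theta}(\psi/\Lambda).$$
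Proposition 4.2 says that $\nu A_{\sigma,\theta}\le q_\sigma\nu$ for all $\theta$, where
$$q_{(k,0)}(y)=\frac{y_kg(y_k)}{\Lambda(y)},\qquad q_{(k,1)}(y)=\frac{\omega\,(5\lambda/m+2y_k\mathbb I\{y_k\le\epsilon\})}{\Lambda(y)}.$$
By the choice of $\Lambda$, we have $\sum_\sigma q_\sigma=1$.

For the whole system, let $\bar\nu=\bigotimes_i\nu_i$ and
$$\bar A=\sum_{\sigma_1,\dots,\sigma_n}\mathbb E_\xi\bigotimes_iA_{\sigma_i,\,\epsilon U_i(\alpha,\xi)},$$
where $\alpha$ is the profile contained in the signals. For fixed signals and noise, apply the one-agent bound to each factor. This removes the rewards, and we obtain
$$\bar\nu\bar A\le\sum_{\sigma_1,\dots,\sigma_n}\bigotimes_i(q_{\sigma_i}\nu_i)=\bar\nu.\tag{5}$$

Let $Z_t=\prod_i\prod_{s\le t}R_i(s)$, with $Z_0=1$. Given $\mathcal F_{t-1}$, the signals are independent. Signal $(k,0)$ has probability $(1-\lambda)x_{ik}(t-1)$, which cancels the denominator of $R_i(t)$. Signal $(k,1)$ has probability $\lambda/m_i$. Hence, for $\psi\ge0$,
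$$\mathbb E[Z_t\psi(y(t))\mid\mathcal F_{t-1}]\le Z_{t-1}\,(\bar A\psi)(y(t-1)).$$
This is an inequality only because $\bar A$ also counts signals of probability zero. The measures $M_t(B)=\mathbb E[Z_t\mathbb I\{y(t)\in B\}]$ therefore satisfy $M_t\le M_{t-1}\bar A$.

It remains to bound $M_0$. In the coordinates $y_1,\dots,y_{m-1}$, one agent's $y(0)$ has density at most $(m-1)!\,\epsilon^{1-m}\le(m/\epsilon)^m$. The density of $\nu$ is at least $\Gamma(m\gamma)/\Gamma(\gamma)^m\ge\gamma^m$. Their ratio is at most $(m^2/\ell)^m\le(m^2T)^m$. So $M_0\le(m^2T)^{mn}\bar\nu$. By (5), the same bound holds for $M_T$. Now take total masses. ∎

The product over all agents is essential. The rewards of a single agent depend on its own past through the reactions of the others, so the argument cannot be run for that agent alone.

### D. The gain of one agent

Let $H(y)=\sum_ky_kh(y_k)$.

**Proposition 4.4 (Individual gain).** *For every agent,*
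$$\sum_{t=1}^T\mathbb E\log R(t)\ge\frac{\underline u^2}{64}\sum_{t<T}\mathbb EH(y(t))-C\ell T.$$

**Proof.** We first prove a scalar estimate. Let $z'=z+\epsilon U(1-z)$, where $U\in[0,1]$ and $\mathbb EU\ge\underline u$. Since $z'+\epsilon\le2(z+\epsilon)$,
$$f(z)-f(z')=\frac{\epsilon(1+\epsilon)(z'-z)}{(z+\epsilon)(z'+\epsilon)}\ge\frac U2h(z).$$
We also have
$$f(z')^2\le f(z)^2\le h(z),\qquad\frac1g-1\le\kappa f+2\kappa^2f^2,\qquad\mathbb I\{z\le\epsilon\}\le6h(z).$$
Together these give
$$\mathbb E\frac1{g(z')}+g(z)-2+2\omega\mathbb I\{z\le\epsilon\}\le\Big(-\frac{\kappa\underline u}2+2\kappa^2+12\omega\Big)h(z)=-\frac{\underline u^2}{64}h(z).\tag{6}$$

Let $\tilde R(t)$ be $R(t)$ with $\Lambda(y(t))$ replaced by $\Lambda(y(t-1))$. By telescoping, this changes $\sum_t\log R(t)$ by at most $\log4$.

Condition on $\mathcal F_{t-1}$, and write $x,y$ for the current strategy and shadow. Let $\mathbb E_k$ average over the other agents' actions and the noise when this agent plays $k$ without trembling. Put $a_k=-\mathbb E_k\log g(y'_k)\ge0$. Then
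$$\mathbb E[\log\tilde R(t)\mid\mathcal F_{t-1}]\ge-2\ell+\lambda\log\omega-D_{t-1}-\sum_kx_ka_k-\log\Lambda(y).$$
By (1), Jensen's inequality and $\log s\le s-1$,
$$\sum_kx_ka_k\le D_{t-1}+\sum_ky_k\Big(\mathbb E_k\frac1{g(y'_k)}-1\Big).$$
Now use $\log\Lambda\le\Lambda-1$ and apply (6) to each coordinate. This yields
$$\mathbb E[\log\tilde R(t)\mid\mathcal F_{t-1}]\ge\frac{\underline u^2}{64}H(y)-2D_{t-1}-C\ell.$$
Sum over $t$ and use Proposition 4.1. ∎

### E. Proof of Theorem 3.1

Jensen's inequality and Proposition 4.3 give $\sum_{i,t}\mathbb E\log R_i(t)\le2nm\log(mT)$. With Proposition 4.4,
$$\frac1n\sum_i\sum_{t<T}\mathbb EH(y_i(t))\le C\big(\lambda T+m\log(mT)\big).\tag{7}$$

Let $r(y)=1-\max_ky_k$, and let $k^*$ attain the maximum. For $k\ne k^*$ we have $y_k\le\min\{1/2,r(y)\}$, so $h(y_k)\ge\epsilon^2/(2(r(y)+\epsilon))$. Hence
$$H(y)\ge\tfrac14\epsilon^2\min\{1,r(y)/\epsilon\}.$$
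Applying (1) with $a_k=\mathbb I\{k\ne k^*\}$ gives $r(x)\le D(x\|y)+2r(y)$. Therefore
$$\epsilon^2\min\{1,r(x)/\epsilon\}\le\epsilon D(x\|y)+8H(y).\tag{8}$$

In the next round the agent plays its most likely action with probability at least $1-\lambda-r(x(t))$, and doing so does not lower that action's probability. Thus
$$\mathbb E[\phi(t+1)\mid\mathcal F_t]\le\lambda+\frac2{\underline u}\min\{1,r(x(t))/\epsilon\}.$$
Combining this with (7), (8) and Proposition 4.1 proves (2). For the stationary bound, integrate (2) over $\mu$ and let $T\to\infty$. ∎

## V. The Better-Reply Process

Theorem 3.1 says that most agents are locked. We now determine how they move from one action to another.

### A. Definitions

**Definition 5.1 (Influence).** For $j\ne i$, let $L_{ij}$ be the largest value of $\mathbb E|U_i(\alpha,\xi)-U_i(\alpha',\xi)|$ over profiles that differ only in the action of $j$. Put $L_{ii}=0$. The game has *influence at most* $L\ge1$ if $\sum_iL_{ij}\le L$ for every $j$.

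Games on graphs of degree at most $d$ have $L=d$. In smooth population games, $L$ does not depend on $n$. Every game has influence at most $n$.

**Definition 5.2 (Regular function).** A function $\Phi:\mathcal A\to\mathbb R$ is *$L$-regular* if:

1. changing one action changes $\Phi$ by at most $1$;
2. its mixed second differences in the actions of agents $i\ne j$ are bounded in absolute value by numbers $c_{ij}$ with $\sum_{i\ne j}c_{ij}\le nL$.

For $k\ne\alpha_i$, write $U'=U_i(k,\alpha_{-i},\xi)$, $u'=\mathbb EU'$ and $u=u_i(\alpha)$. The *adoption probability* $p_{ik}(\alpha)$ is the largest root in $[0,1]$ of
$$p=1-\mathbb E\,e^{-pU'/u}.\tag{9}$$
This is the survival equation of a branching process in which each use of $k$ causes a Poisson number of further uses, with mean $U'/u$.

Let $G(s)=\mathbb E(1-e^{-sU'})/s=\int_0^1\mathbb E[U'e^{-vsU'}]\,dv$. Then
$$G(0)=u',\qquad\tfrac12\underline u^2e^{-s}\le-G'(s)\le\tfrac12.\tag{10}$$
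A positive root of (9) solves $G(p/u)=u$. Consequently,
$$p_{ik}(\alpha)=0\ \text{ if }u'\le u,\qquad p_{ik}(\alpha)\ge2\underline u\,(u'-u)\ \text{ if }u'>u.\tag{11}$$

The *better-reply process* is the continuous-time chain on $\mathcal A$ with generator
$$\mathcal L\Phi(\alpha)=\sum_i\frac1{m_i}\sum_{k\ne\alpha_i}p_{ik}(\alpha)\,[\Phi(k,\alpha_{-i})-\Phi(\alpha)].$$

In the rest of this section, the game has influence at most $L$. We fix an accuracy $0<\delta\le1/2$ and assume
$$\epsilon\le\delta^3,\qquad0<\lambda\le\frac{\delta^5\epsilon^2}L,\qquad T\ge\frac{m\log(m/\lambda)}{\delta\lambda}.\tag{12}$$

### B. The outcome of one tremble

Call two laws on $[0,1]$ *$\delta$-close* if their integrals of every $1$-Lipschitz function differ by at most $\delta$.

**Lemma 5.1 (Adoption probability).** *Fix $i$, $\alpha$ and $k\ne\alpha_i$. Let $z_0=\epsilon V_0$, where the law of $V_0$ is $\delta$-close to that of $U'$. Given the past, let*
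$$z_{t+1}=\begin{cases}z_t+\epsilon V_{t+1}(1-z_t)&\text{with probability }z_t,\\(1-\epsilon V_{t+1})z_t&\text{otherwise.}\end{cases}$$
*Suppose that the conditional law of $V_{t+1}\in[0,1]$ is $\delta$-close to that of $U'$ in the first case, and to that of $U_i(\alpha,\xi)$ in the second. Then*
$$|\mathbb Ez_t-p_{ik}(\alpha)|\le C\delta\qquad\text{for all }t\ge S:=\lceil(\epsilon\delta)^{-2}\rceil.$$

**Proof.** See Appendix B. ∎

This differs from [1, Lemma 5.2], which assigns a probability exponentially small in $1/\epsilon$ to every unilateral transition. That formula is the probability of the shortest path, and is only a lower bound. By Lemma 5.1, a strictly better reply is adopted with probability of order one. Our proofs use no result of [1].

### C. Approximation over one window

Let $W=\lceil\delta^2/(L\lambda)\rceil$ and $\tau=\lambda W$. By (12),
$$\delta^2/L\le\tau\le2\delta^2/L,\qquad S+1\le3\delta W.$$

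**Lemma 5.2 (One window).** *For every $L$-regular $\Phi$ and every $t\ge1$,*
$$\Big|\mathbb E[\Phi(\alpha(t+W))\mid\mathcal F_t]-\Phi(\alpha(t))-\tau\mathcal L\Phi(\alpha(t))\Big|\le C\Big(n\tau\delta+\sum_i\phi_i(t)\Big).$$

**Proof.** Condition on $\mathcal F_t$, and write $\alpha=\alpha(t)$, $\alpha'=\alpha(t+W)$ and $\phi_i=\phi_i(t)$. Let $J$ be the set of agents who tremble in rounds $t+1,\dots,t+W$. Let $J'$ be the set of agents $j$ who play something other than $\alpha_j$ in those rounds.

*Step 1: an agent's environment barely changes.* Condition also on the tremble schedule of agent $i$. By Proposition 3.1(b), $\mathbb P[j\in J']\le\tau+\phi_j$ for $j\ne i$. By Markov's inequality, the event $\sum_{j\in J'}L_{ij}>\delta$ has probability at most
$$b_i=\delta^{-1}\sum_jL_{ij}(\tau+\phi_j).$$
Since $\tau L\le2\delta^2$,
$$\tau\sum_ib_i\le2\delta\Big(n\tau+\sum_j\phi_j\Big).\tag{13}$$

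*Step 2: the law of $\alpha'_i$.* Consider the event that $i$ trembles exactly once, to action $k$, and does so within the first $W-S-1$ rounds. Its probability is
$$(W-S-1)\frac\lambda{m_i}(1-\lambda)^{W-1}=\frac\tau{m_i}(1-O(\delta)).$$
All other nonempty schedules of $i$ together have probability $O(\delta\tau)$.

On this event, run the second automaton of Proposition 3.1(a), with the following rewards. In round $s$, it is evaluated with noise $\xi(s)$ against $\alpha_{-i}(s)$ if $\sum_jL_{ij}\mathbb I\{\alpha_j(s)\ne\alpha_j\}\le\delta$, and against $\alpha_{-i}$ otherwise.

If $k\ne\alpha_i$, its probability of playing $k$ satisfies the hypotheses of Lemma 5.1. So its last action is $k$ with probability $p_{ik}(\alpha)+O(\delta)$, and is $\alpha_i$ otherwise. If $k=\alpha_i$, it plays $\alpha_i$ throughout. By Step 1 and Proposition 3.1(a), its last action differs from $\alpha'_i$ with probability at most $\phi_i+b_i$.

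If $i$ does not tremble, then $\alpha'_i\ne\alpha_i$ with probability at most $\phi_i$. Altogether,
$$\sum_{k\ne\alpha_i}\Big|\mathbb P[\alpha'_i=k]-\frac{\tau\,p_{ik}(\alpha)}{m_i}\Big|\le C(\phi_i+\tau\delta+\tau b_i).\tag{14}$$

*Step 3: adding up.* Let $N$ count the agents $i\notin J$ with $\alpha'_i\ne\alpha_i$. Change the actions of the agents in $J$ one at a time, and then change the remaining ones. Regularity gives
$$\Big|\Phi(\alpha')-\Phi(\alpha)-\sum_i[\Phi(\alpha'_i,\alpha_{-i})-\Phi(\alpha)]\Big|\le2N+\sum_{i,j\in J,\ i\ne j}c_{ij}.$$
Trembles are independent, so the right side has mean at most $2\sum_i\phi_i+nL\tau^2$. Now use (13) and (14). ∎

### D. The reduction theorem

**Theorem 5.1 (Reduction to better replies).** *In a game of influence at most $L$, under (12), every $L$-regular $\Phi$ satisfies*
$$\Big|\frac1{nT}\sum_{t=1}^T\mathbb E\,\mathcal L\Phi(\alpha(t))\Big|\le C\delta$$
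*for all initial strategies. In particular, $|\int\mathcal L\Phi\,d\mu|\le Cn\delta$ for every invariant probability measure $\mu$.*

**Proof.** Take expectations in Lemma 5.2 and sum over $t=1,\dots,T$. The range of $\Phi$ has length at most $n$, so the increments telescope to at most $nW$ in absolute value. After division by $n\tau T$, Theorem 3.1 bounds the quantity in the statement by
$$\frac1{\lambda T}+C\delta+\frac C{\tau\epsilon^2}\Big(\lambda+\frac{m\log(mT)}T\Big).$$
By (12), we have $1/(\lambda T)\le\delta$, $m\log(mT)/T\le3\lambda$ and $\lambda/(\tau\epsilon^2)\le\delta^3$. The stationary bound follows by starting from $\mu$. ∎

Thus the time-averaged law of play approximately solves the stationarity equation of the better-reply process. This is a large-game counterpart of [1, Theorem 3.1(b)], and it allows $n\lambda$ to be arbitrarily large.

## VI. Illustration: Convergence to Nash Equilibria

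### A. Guarantees independent of the number of players

The *regret* of agent $i$ at a profile is
$$\operatorname{reg}_i(\alpha)=\max_ku_i(k,\alpha_{-i})-u_i(\alpha).$$
The pure Nash equilibria are the profiles at which all regrets vanish.

**Definition 6.1 (Improvement function).** An $L$-regular $\Phi$ is a *$\rho$-improvement function*, with $\rho>0$, if every strictly better reply raises $\Phi$ by at least $\rho$ times the gain of the deviating agent.

There are two basic examples.

- *Exact potential games of influence at most $L$.* The second differences of the potential are at most $2L_{ij}$. So half the potential is a $\frac12$-improvement function.
- *Two-action coordination games on graphs of degree at most $d$.* Coordination is meant as in [1]: a best reply lowers nobody's utility. With two actions, every strictly better reply is a best reply. The welfare $\sum_lu_l$ has first differences at most $d+1$, and its second-difference bounds sum to at most $2nd(d+1)$. Dividing it by $2d+2$ gives an improvement function with $L=d$ and $\rho=1/(2d+2)$.

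**Definition 6.2 (Log-monotone population game).** All agents have the same $m$ actions, and $\chi(\alpha)\in\Delta(m)$ is their empirical distribution. Rewards are noiseless and equal $\exp F_{\alpha_i}(\chi(\alpha))$. Here $F$ is $C^2$, $\log\underline u\le F_k\le0$, and
$$(\chi-\chi')\cdot(F(\chi)-F(\chi'))\le0\qquad\text{for all }\chi,\chi'.$$

These games have influence at most some $L_F$ independent of $n$. They include the case where $F$ is a constant plus an antisymmetric linear map, as in rock-paper-scissors, which has no potential.

**Theorem 6.1 (Equilibrium in large games).** *The following hold for every $n$ and all initial strategies.*

*(a) If the game has influence at most $L$ and a $\rho$-improvement function, then under (12),*
$$\frac1{nT}\sum_{t=1}^T\sum_i\mathbb E\big[\operatorname{reg}_i(\alpha(t))^2\big]\le\frac{Cm\delta}\rho.$$

*(b) In a log-monotone population game, under (12) with $L=L_F$,*
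$$\frac1{nT}\sum_{t=1}^T\sum_i\mathbb E\big[\operatorname{reg}_i(\alpha(t))^3\big]\le C_F\Big(\delta+\frac1n\Big),$$
*where $C_F$ depends only on $F$.*

**Proof.** (a) By (11), only strictly better replies contribute to $\mathcal L\Phi$, and each contributes positively. Keeping one best reply per agent gives $\mathcal L\Phi\ge(2\underline u\rho/m)\sum_i\operatorname{reg}_i^2$. Apply Theorem 5.1.

(b) In this part, constants may depend on $F$. Let $P(d)$ be the largest root of $p=1-\exp(-pe^d)$. It vanishes for $d\le0$. For $d>0$, it solves $e^d=\sum_{j\ge0}p^j/(j+1)$. So on the bounded range that occurs, $P$ is Lipschitz and $P(d)\ge c\max\{d,0\}$ for some $c>0$. Let $I(d)=\int_0^dP$.

We use the Lyapunov function of Hofbauer and Sandholm [15]:
$$\Psi(\chi)=\sum_j\chi_j\Gamma_j(\chi),\qquad\Gamma_j=\sum_kI(F_k-F_j).$$
Its gradient is Lipschitz. Hence $n\Psi(\chi(\alpha))$ has first differences $O(1)$ and second differences $O(1/n)$, and a constant multiple of it is $L_F$-regular. Moreover,
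$$\frac1n\mathcal L(n\Psi)=\frac1m\nabla\Psi\cdot v+O(1/n),\qquad v=\sum_{j,k}\chi_jP(F_k-F_j)(e_k-e_j).$$

Differentiation gives $\nabla\Psi\cdot v=\sum_jv_j\Gamma_j+v\cdot F'(\chi)v$. The last term is nonpositive by monotonicity. If $F_k>F_j$, then $\Gamma_j-\Gamma_k\ge I(F_k-F_j)$. Therefore, for some $c'>0$,
$$\nabla\Psi\cdot v\le-\sum_{j,k}\chi_jP(F_k-F_j)\,I(F_k-F_j)\le-c'\sum_j\chi_j\max_k(F_k-F_j)^3.$$
An agent playing $j$ has regret at most $\max_k(F_k-F_j)+O(1/n)$. Apply Theorem 5.1. ∎

For example, take $\epsilon=\delta^3$ and $\lambda=\delta^{11}/L$. The bounds then hold from a horizon of order $mL\delta^{-12}\log(mL/\delta)$ onward, whatever the value of $n$. We have not optimized these exponents.

### B. Weakly acyclic games

If dependence on the size of the game is allowed, Theorem 5.1 also gives exact equilibria. A game is *weakly acyclic* if a path of strictly better replies leads from every profile to a pure Nash equilibrium. This class contains all the coordination games of [1].

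By (11), the better-reply process of such a game reaches an equilibrium in finite mean time $t^*(\alpha)$. Let $T^*=\max_\alpha t^*(\alpha)$.

**Corollary 6.1.** *In a weakly acyclic game, under (12) with $L=2n$, the expected fraction of rounds $t\le T$ in which $\alpha(t)$ is not a pure Nash equilibrium is at most $CnT^*\delta$.*

**Proof.** We may assume $T^*>0$. We have $\mathcal Lt^*=-1$ off the equilibria, and $\mathcal Lt^*=0$ on them because all rates vanish there. The function $t^*/T^*$ is $2n$-regular. Apply Theorem 5.1. ∎

In contrast with [7], this needs neither aspiration levels nor small noise.

## VII. Conclusions & Future Work

The concentration of perturbed learning automata on pure actions does not require trembles to be rare in the system as a whole. It is enough that each agent trembles much less often than once in $\epsilon^{-2}$ rounds. Under bounded influence, the automata then act as an asynchronous better-reply process, and they inherit its Lyapunov guarantees uniformly in the number of players.

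The size-independent bounds are averages over agents and rounds, and they do not say which equilibrium is selected. Two further questions remain open. One is whether the factor $\log^2(1/\epsilon)$ between Theorem 3.1 and Proposition 3.2 can be removed. The other is whether Theorem 6.1(a) extends to network coordination games with more than two actions.

## Appendix A: Proof of Proposition 3.2

Put $B=48\log(1/\epsilon)$, $c_0=10^{-4}$, $\eta=B\epsilon/c_0$ and $\lambda=\eta^2$. The actions are $0$ and $1$, and
$$u_1=\tfrac12+\eta\,\mathbb I\{\alpha_1\ne\alpha_2\},\qquad u_2=\tfrac12+\tfrac12\mathbb I\{\alpha_1=\alpha_2\}.$$
Let $x$ be agent 1's weight on action $1$, and let $z$ be agent 2's weight on action $0$. Define
$$\zeta=z+128\epsilon,\qquad a(z)=\sqrt{128\epsilon/\zeta},\qquad V=e^{-Bx}(1+a(z)).$$
Below, $\Delta$ denotes a one-round increment, expectations are conditional on the current state, and $\epsilon$ is small. Suppose first that $x\le1/3$.

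*Agent 2.* Action $0$ beats action $1$ by at least $(1-\lambda)/6$ in mean reward. With $Q=\epsilon(z+\lambda)(1-z)$, this gives
$$\mathbb E\Delta z\ge Q/8-\lambda\epsilon z/2,\qquad\mathbb E|\Delta z|\le2Q+\lambda\epsilon z/2.$$
Let $v=\Delta z/\zeta$ and $Y=e^{-B\Delta x}$. Both $|v|$ and $|Y-1|$ are at most $1/128$. Since $\Delta a=a[(1+v)^{-1/2}-1]$, we get $Y\Delta a\le a(-v/2+|v|/64)$. Hence
$$\mathbb E[Y\Delta a]\le-\frac{aQ}{32\zeta}+\lambda\epsilon\le-c_0\lambda(1-z)+\lambda\epsilon.\tag{15}$$
For the last step, note that $a\epsilon(z+\lambda)/\zeta$ is at least $\lambda/258$ when $z\le\epsilon$, and at least $\epsilon^{3/2}/129\ge\lambda$ when $z>\epsilon$.

*Agent 1.* Rounds without a tremble contribute $(1-\lambda)^2\epsilon\eta\,x(1-x)(2z-1)$ to $\mathbb E\Delta x$. Trembles contribute at least $\lambda\epsilon/13$. Thus
$$\mathbb E\Delta x\ge\tfrac12\epsilon\eta\,x(1-x)-\tfrac12\epsilon\eta(1-z)+\lambda\epsilon/13,\qquad\mathbb E(\Delta x)^2\le\epsilon^2(x(1-x)+\lambda).$$
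Using $B\epsilon\eta=c_0\lambda$ and $B^2\epsilon^2=c_0^2\lambda$, we obtain
$$\mathbb EY-1\le-B\,\mathbb E\Delta x+B^2\mathbb E(\Delta x)^2\le\tfrac12c_0\lambda(1-z)-2\lambda\epsilon.\tag{16}$$

*Conclusion.* By (15) and (16), for $x\le1/3$,
$$\mathbb E\Delta V=e^{-Bx}\big[(1+a)(\mathbb EY-1)+\mathbb E[Y\Delta a]\big]\le-\lambda\epsilon\,e^{-Bx}.$$
For $x>1/3$, we simply have $\mathbb E\Delta V\le3e^{-B/3}$. The drift integrates to zero under any invariant $\mu$, so
$$\mu\{x\le1/4\}\le\frac{3e^{-B/12}}{\lambda\epsilon}\le3\epsilon.$$
Exchanging the labels of the two actions gives $\mu\{x\ge3/4\}\le3\epsilon$. ∎

## Appendix B: Proof of Lemma 5.1

We use exponential test functions, following Norman's treatment of the two-action linear model [16]. We may assume that $\delta$ is small in terms of $\underline u$.

Write $p=p_{ik}(\alpha)$ and $s^*=p/u$. Then $s^*G(s^*)=p$ and $G(s^*)\le u$, with equality if $s^*>0$.

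For $0<s\le1+1/\underline u$, let $F_s(z)=1-e^{-sz/\epsilon}$. Let $\mathbb E_1$ and $\mathbb E_0$ be the conditional expectations in the two cases of the recursion. The drift of $F_s$ at $z\in(0,1)$ is
$$se^{-sz/\epsilon}z(1-z)\Big[\mathbb E_1\frac{1-e^{-s(1-z)V}}{s(1-z)}-\mathbb E_0\frac{e^{szV}-1}{sz}\Big],\tag{17}$$
and it is zero at the endpoints. The bracket differs from $G(s)-u$ by at most $C_1(\delta+z)$, where $C_1\ge2$ depends only on $\underline u$.

By (10), there is $A\ge1$, depending only on $\underline u$, such that $G$ drops by at least $2C_1\delta$ over every interval of length $A\delta$ in $[0,1+1/\underline u]$. For $|s-s^*|\le A\delta$, we also have
$$\mathbb EF_s(z_0)=sG(s)+O(\delta)=p+O(\delta).$$

*Upper bound.* Take $s=s^*+A\delta$. Then (17) is nonpositive for $z\le\delta$. So $\min\{1,F_s(z_t)/F_s(\delta)\}$ is a supermartingale, and by concavity it dominates $z_t$. Since $F_s(\delta)\ge1-e^{-1/\delta}$, we get $\mathbb Ez_t\le p+C\delta$ for all $t$.

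*Lower bound.* If $s^*\le2A\delta$, there is nothing to prove. Otherwise take $s=s^*-A\delta\ge\delta$. Then $u'\ge G(s)\ge u+2C_1\delta$, so the drift of $z_t$ itself is at least $\epsilon\delta z_t(1-z_t)$. It follows that $\mathbb Ez_t$ is nondecreasing and that
$$\sum_{t\ge0}\mathbb E[z_t(1-z_t)]\le\frac1{\epsilon\delta}.\tag{18}$$
In particular, some $t_1<S$ has $\mathbb E[z_{t_1}(1-z_{t_1})]\le\epsilon\delta$.

The drift (17) is nonnegative for $z\le\delta$, and at least $-Ce^{-\delta^2/\epsilon}z(1-z)$ elsewhere. By (18),
$$\mathbb EF_s(z_{t_1})\ge p-C\delta-\frac{Ce^{-\delta^2/\epsilon}}{\epsilon\delta}\ge p-C\delta.$$
The last step uses $e^{-w}\le120/w^5$ and $\epsilon\le\delta^3$.

Finally,
$$F_s(z)\le\min\{1,sz/\epsilon\}\le z+(s/\epsilon)z(1-z).$$
Hence $\mathbb Ez_{t_1}\ge p-C\delta$. By monotonicity, the same bound holds for all $t\ge S$. ∎
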